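# A Short Proof of the Convergence Bound for Over-the-Air Federated Learning with Energy-Harvesting Devices

Claude

*Autonomous unpublished manuscript*

**Abstract—** Over-the-air (OTA) federated learning (FL) with energy-harvesting (EH) devices is affected by fading, by the drift of local models, and by unrepresentative sets of participants. Bagci, Tegin, Kazemi, and Duman bound the combined effect of these impairments using two auxiliary model sequences and four lemmas adapted from earlier analyses. In this work, we give a short, self-contained proof of their bound. We regard a global iteration as a single biased gradient step and expand the squared error once. No auxiliary sequence or convergence result for federated averaging is needed, and the channel is handled by one scalar Gaussian calculation. The proof identifies the unspecified constant of the bound as $c=2G/\mu$, where $G$ bounds the stochastic gradients and $\mu$ is the strong convexity parameter. It also shows that three of the seven error terms, including the heterogeneity term, can be deleted.

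**Index Terms—** Federated learning, over-the-air computation, energy harvesting, convergence analysis, biased gradients.

## I. INTRODUCTION

Federated learning (FL) trains a model on data that remain at mobile devices, which send only model updates to a parameter server (PS). In over-the-air (OTA) FL, the wireless channel adds these updates, and a multi-antenna PS can estimate their average even if the transmitters have no channel knowledge. With energy-harvesting (EH) devices, only some users transmit in each iteration, so this average may be biased. The main theorem of Bagci *et al.* [1, Theorem 1], first presented in [2], bounds the mean squared distance to the optimal model in this setting.

The proof in [1], [2] compares the true model with two auxiliary models, one with an ideal channel and one that also has full participation. The resulting terms are bounded by reference to earlier studies. The channel estimates follow Amiri *et al.* [3, Lemmas 1 and 3], who separate the combiner output into signal, interference, and noise. The contraction comes from their analysis of local stochastic gradient descent (SGD) under full participation [3, Lemma 2]. The gap between the two auxiliary models is treated as in Balakrishnan *et al.* [4]. The recent analysis in [5] also rests on the lemmas of [3]. We know of no other proof of the theorem.

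More direct arguments are available in neighboring settings. The one-step recursion for strongly convex SGD is classical [6], and Wei *et al.* [7] apply it to the same combiner with one local step and full participation. Treating federated averaging as biased SGD is a standard technique, discussed in [8]. General results on biased SGD are given in [9] and applied in [10] to user selection with one local step and an ideal channel.

In this paper, we show that the biased-SGD viewpoint yields the whole theorem of [1]. The reason is that the partial-participation term of the bound is already large enough to cover the local drift, so the separate analysis of local SGD can be omitted. We retain two ideas from [4]: estimating the bias by the selection error plus the drift, and controlling the resulting cross term by an a priori bound on the distance to the optimum. The individual tools are standard. Our contributions are the following:

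- We prove the bound, with its original coefficients and over its entire stepsize range, from one expansion of a square and one channel lemma.
- We obtain the channel moments, known from [3], through a decomposition into two independent Gaussian variables. This avoids all sums over pairs of users.
- We make the constant $c$ explicit, and obtain as a by-product an error floor that is quadratic in the gradient approximation error.

Section II describes the model, and Section III states the results. Section IV examines the statement through two examples, and Section V concludes. The proof is in Appendix A.

*Notations:* We write $[i]\triangleq\{1,\dots,i\}$, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. For a random vector, $\|\boldsymbol x\|_{\rm rms}\triangleq(\mathbb E\|\boldsymbol x\|^2)^{1/2}$. This is the $L^2$ norm, so it obeys the triangle and Cauchy–Schwarz inequalities.

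## II. SYSTEM MODEL AND PRELIMINARIES

We use the model of [1]. There are $M$ users, and user $m$ has a loss function $F_m$ and holds a fraction $p_m$ of the data. The global loss is

$$F(\boldsymbol\theta)=\sum_{m=1}^M p_mF_m(\boldsymbol\theta),\qquad \boldsymbol\theta\in\mathbb R^{2N}.\tag{1}$$

The initial model $\boldsymbol\theta(0)$ is fixed. In global iteration $t$, user $m$ starts from $\boldsymbol\theta_m^1(t)=\boldsymbol\theta(t)$ and takes $\tau$ steps

$$\boldsymbol\theta_m^{i+1}(t)=\boldsymbol\theta_m^i(t)-\eta(t)\,\boldsymbol g_m^i(t),\qquad i\in[\tau].\tag{2}$$

Here $\boldsymbol g_m^i(t)$ is a mini-batch gradient whose conditional mean, given the past, is $\nabla F_m(\boldsymbol\theta_m^i(t))$. The local update is $\Delta\boldsymbol\theta_m(t)=\boldsymbol\theta_m^{\tau+1}(t)-\boldsymbol\theta(t)$. As in [1], these quantities are defined for every user, whether or not it transmits.

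### A. EH DEVICES

The energy arrivals and the scheduling policy determine a nonempty set $\mathcal S(t)\subseteq[M]$ of transmitting users. The bound of [1] is expressed in terms of these sets, so we regard them as given. Remark 2 covers random and adaptive schedules.

### B. OTA FL WITH EH DEVICES

We identify $\mathbb R^{2N}$ with $\mathbb C^N$ by taking entries $n$ and $n+N$ as the real and imaginary parts of symbol $n$. This preserves norms. The PS has $K$ antennas and sets $\boldsymbol\theta(t+1)=\boldsymbol\theta(t)+\Delta\hat{\boldsymbol\theta}(t)$, where, with $t$ suppressed,

$$\Delta\hat{\boldsymbol\theta}=\frac{1}{K|\mathcal S|\sigma_h^2}\sum_{k=1}^K\Big(\sum_{m\in\mathcal S}\boldsymbol h_{m,k}\Big)^{*}\circ\Big(\sum_{m\in\mathcal S}\boldsymbol h_{m,k}\circ\Delta\boldsymbol\theta_m+\boldsymbol z_k\Big).\tag{3}$$

The channel vectors $\boldsymbol h_{m,k}$ have $\mathcal{CN}(0,\sigma_h^2)$ entries, and the noise vectors $\boldsymbol z_k$ have $\mathcal{CN}(0,\sigma_z^2)$ entries. These vectors are independent of one another and of everything that precedes the transmission.

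## III. CONVERGENCE ANALYSIS

### A. PRELIMINARIES

Each $F_m$ is $\mu$-strongly convex and $L$-smooth, the latter meaning that $\nabla F_m$ is $L$-Lipschitz. Let $\boldsymbol\theta^*$ minimize $F$, and define the heterogeneity parameter

$$\Gamma\triangleq F(\boldsymbol\theta^*)-\sum_{m=1}^M p_m\min F_m\ge0.$$

The stochastic gradients satisfy

$$\|\boldsymbol g_m^i(t)\|_{\rm rms}\le G\qquad\text{for all } m\in[M],\ i\in[\tau],\ t\ge0.\tag{4}$$

The gradient approximation error $\epsilon$, which may depend on $t$, is any number such that

$$\Big\|\nabla F(\boldsymbol\theta(t))-\frac1{|\mathcal S(t)|}\sum_{m\in\mathcal S(t)}\nabla F_m(\boldsymbol\theta(t))\Big\|_{\rm rms}\le\epsilon.\tag{5}$$

Conditional or almost sure bounds imply (4) and (5), so those versions of the hypotheses are covered as well.

Two comments relate this setup to the text of [1]. First, [1] writes the full gradient in (5) as $\frac1M\sum_m\nabla F_m$. This equals $\nabla F$ for datasets of equal size, which the proof there implicitly assumes. For unequal sizes, $\nabla F$ must be used, since the bound is otherwise false (Section IV-A). Second, we read $\boldsymbol\theta_m^{\tau}$ in the local update of [1] and $F(\boldsymbol\theta_m^*)$ in its definition of $\Gamma$ as misprints for $\boldsymbol\theta_m^{\tau+1}$ and $\min F_m$, in agreement with [3].

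### B. CONVERGENCE RATE

The following is [1, Theorem 1] with an explicit constant and without the additional requirement $\eta(t)\le1$.

**Theorem 1.** *If $0<\eta(t)\le 1/(\mu\tau)$ for all $t$, then*

$$\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2\le\Big(\prod_{i=0}^{t-1}A(i)\Big)\|\boldsymbol\theta(0)-\boldsymbol\theta^*\|^2+\sum_{j=0}^{t-1}B(j)\prod_{i=j+1}^{t-1}A(i),\tag{6}$$

*where*

$$A(i)\triangleq1-\mu\eta(i)\big(\tau-\eta(i)(\tau-1)\big),\tag{7}$$

$$\begin{aligned}B(i)\triangleq{}&\frac{\eta^2(i)\tau^2G^2}{K}+\frac{\sigma_z^2N}{K|\mathcal S(i)|\sigma_h^2}\\&+\big(1+\mu(1-\eta(i))\big)\eta^2(i)G^2\,\frac{\tau(\tau-1)(2\tau-1)}6\\&+\eta^2(i)(\tau^2+\tau-1)G^2+2\eta(i)(\tau-1)\Gamma\\&+\big(\eta^2(i)\tau(\tau-1)LG+\eta(i)\tau\epsilon\big)^2\\&+\big(\eta^2(i)\tau(\tau-1)LG+\eta(i)\tau\epsilon\big)\,c,\end{aligned}\tag{8}$$

*and $c=2G/\mu$. The bound remains valid when the third, fifth, and sixth terms of (8) are deleted.*

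*Proof:* See Appendix A. ∎

The proof uses only two quantities, which bound the bias and the second moment of a global step:

$$\delta(t)\triangleq\epsilon+\frac{\eta(t)(\tau-1)LG}{2},\qquad V(t)\triangleq\Big(1+\frac1K\Big)\eta^2(t)\tau^2G^2+\frac{\sigma_z^2N}{K|\mathcal S(t)|\sigma_h^2}.\tag{9}$$

With $r(t)\triangleq\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|_{\rm rms}$, Appendix A establishes

$$r^2(t+1)\le\big(1-2\mu\eta(t)\tau\big)r^2(t)+2\eta(t)\tau\,\delta(t)\,r(t)+V(t),\tag{10}$$

and Theorem 1 follows by inserting $r(t)\le G/\mu$ in the middle term. Bounding that term differently gives the next result.

**Corollary 1 (Error Floor under Constant Stepsize).** *Suppose that $\eta(t)=\eta\in(0,1/(\mu\tau)]$, that $|\mathcal S(t)|\ge S_{\min}$, and that (5) holds with the same $\epsilon$ for all $t$. Then*

$$\limsup_{t\to\infty}r^2(t)\le\frac{\big(\epsilon+\frac12\eta(\tau-1)LG\big)^2}{\mu^2}+\Big(1+\frac1K\Big)\frac{\eta\tau G^2}{\mu}+\frac{\sigma_z^2N}{\mu\eta\tau KS_{\min}\sigma_h^2}.\tag{11}$$

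*Proof:* Using $2\delta r\le\mu r^2+\delta^2/\mu$ in (10) gives

$$r^2(t+1)\le(1-\mu\eta\tau)r^2(t)+\eta\tau\delta^2/\mu+V(t).$$

Iterating and summing the geometric series yields (11). ∎

**Remark 1 (Role of Heterogeneity).** The floor in [1, Corollary 2] has a component proportional to $\Gamma$ and a component linear in $\epsilon$, and both coefficients stay positive as $\eta\to0$ when $\tau>1$. In (11), the first is absent and the second is replaced by $\epsilon^2/\mu^2$. Heterogeneity still enters through $G$ and $\epsilon$.

**Remark 2 (Random Schedules).** If the schedule is independent of the mini-batches and channels, Theorem 1 can be applied conditionally on it. More generally, let $\mathcal S(t)$ be chosen from the history at the start of iteration $t$, and let (4) and (5) hold conditionally on $\mathcal S(t)$. The derivation of (16) in Appendix A then holds with all expectations conditioned on $\mathcal S(t)$. Averaging (16) and iterating gives (6) with $\mathbb E[B(j)]$ in place of $B(j)$.

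**Remark 3 (Evaluation Point of $\epsilon$).** The definition of $\epsilon$ in [1] omits the local iteration index, and (5) uses the broadcast model. Suppose instead that $\epsilon'$ bounds the error with each $\nabla F_m$ evaluated at $\boldsymbol\theta_m^j(t)$ for some $j\in[\tau]$. By smoothness and (14), condition (5) holds with $\epsilon=\epsilon'+2\eta(\tau-1)LG$, so that $\delta=\epsilon'+\frac52\eta(\tau-1)LG$. The same proof then gives Theorem 1 for $\epsilon'$, with $c=5G/\mu$.

## IV. EXAMPLES

The following examples concern the statement of Theorem 1 and are not used in its proof. In both, $M=2$, $N=K=\tau=1$, $\sigma_h^2=1$, and $\sigma_z^2=2\eta^2$, with a constant stepsize $\eta\le1/2$. For a unit vector $\boldsymbol a$, we take

$$F_1(\boldsymbol\theta)=\tfrac12\|\boldsymbol\theta-\boldsymbol a\|^2,\qquad F_2(\boldsymbol\theta)=\tfrac12\|\boldsymbol\theta+\boldsymbol a\|^2,$$

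with exact gradients. Thus $\mu=L=1$ and $A(i)=1-\eta$.

### A. UNEQUAL DATASET SIZES

Let $(p_1,p_2)=(3/4,1/4)$, so that $\boldsymbol\theta^*=\boldsymbol a/2$. Both users always transmit, and $\boldsymbol\theta(0)=\boldsymbol 0$. By Lemma 1 in Appendix A, $\mathbb E\boldsymbol\theta(t)=\boldsymbol 0$, and $v_t\triangleq\mathbb E\|\boldsymbol\theta(t)\|^2$ satisfies

$$v_{t+1}=(1-\eta)^2v_t+\eta^2(v_t+1)+\eta^2.$$

Induction gives $v_t\le1$, so (4) holds with $G^2=2$. The true error is $v_t+1/4\ge1/4$.

If $\epsilon$ were measured against the unweighted average gradient, it would be zero. We would then have $B(i)=5\eta^2$ for every $c$, and the right side of (6) would tend to $5\eta$. This is below $1/4$ when $\eta<1/20$. Hence the weights in (5) must match those in (1).

### B. SIZE OF THE CONSTANTS

Let $p_1=p_2=1/2$, so that $\boldsymbol\theta^*=\boldsymbol 0$. Only user 1 transmits, and $\boldsymbol\theta(0)=\boldsymbol a$. Then $\epsilon=1$ and $\mathbb E\boldsymbol\theta(t)=\boldsymbol a$, and $v_t\triangleq\mathbb E\|\boldsymbol\theta(t)-\boldsymbol a\|^2$ satisfies

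$$v_{t+1}=\big((1-\eta)^2+\eta^2\big)v_t+2\eta^2\le(1-\eta)v_t+2\eta^2.$$

Thus $v_t\le2\eta$, condition (4) holds with $G^2=4+2\eta$, and the true error is at least $1$.

The right side of (6) tends to $c+O(\eta)$. Letting $\eta\to0$ shows that the factor $2$ in $c=2G/\mu$ cannot be replaced by any number below $1/2$. The right side of (11) is $1+O(\eta)$, so the coefficient of $\epsilon^2/\mu^2$ there is optimal.

## V. CONCLUSIONS

We have proved the convergence bound of [1] by treating each global iteration as one biased gradient step. The argument needs only the first two moments of the combiner, a triangle inequality for the local drift, and strong convexity of the global loss. It also supplies an explicit constant and removes three error terms. Since the channel enters only through Lemma 1, the recursion (10) holds for any other conditionally unbiased combiner once $V(t)$ is replaced by a bound on its second moment.

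## APPENDIX A: PROOF OF THEOREM 1

We fix $t$ and suppress it where possible. Let $s\triangleq|\mathcal S|$. Sums over $m$ run over $\mathcal S$ unless stated otherwise. We write $\mathbb E_{\rm ch}$ for the expectation over the channel gains and noise of this iteration only.

**Lemma 1.** *The estimate (3) satisfies $\mathbb E_{\rm ch}[\Delta\hat{\boldsymbol\theta}]=\frac1s\sum_m\Delta\boldsymbol\theta_m$ and*

$$\mathbb E_{\rm ch}\|\Delta\hat{\boldsymbol\theta}\|^2=\Big\|\frac1s\sum_m\Delta\boldsymbol\theta_m\Big\|^2+\frac1{Ks}\sum_m\|\Delta\boldsymbol\theta_m\|^2+\frac{\sigma_z^2N}{Ks\sigma_h^2}.\tag{12}$$

*Proof:* Consider one antenna and one symbol, with transmitted values $x_m$ and average $\bar x=\frac1s\sum_mx_m$. The received value is $H\bar x+W$, where

$$H\triangleq\sum_mh_m,\qquad W\triangleq\sum_mh_m(x_m-\bar x)+z.$$

The pair $(H,W)$ is jointly circularly symmetric Gaussian, and $\mathbb E_{\rm ch}[H^*W]=\sigma_h^2\sum_m(x_m-\bar x)=0$. Hence $H$ and $W$ are independent. The output of this antenna is

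$$\frac{|H|^2}{s\sigma_h^2}\,\bar x+\frac{H^*W}{s\sigma_h^2}.$$

The factor $|H|^2/(s\sigma_h^2)$ is exponential with mean and variance $1$, and the second summand has mean zero given $H$. The output therefore has mean $\bar x$ and variance

$$|\bar x|^2+\frac{\sigma_h^2\sum_m|x_m-\bar x|^2+\sigma_z^2}{s\sigma_h^2}=\frac1s\sum_m|x_m|^2+\frac{\sigma_z^2}{s\sigma_h^2}.\tag{13}$$

Averaging over the $K$ independent antennas divides this variance by $K$. Adding the squared mean and summing over the $N$ symbols gives (12). ∎

**Step 1: Size and bias of the update.** By (2), (4), and the triangle inequality,

$$\|\boldsymbol\theta_m^i-\boldsymbol\theta\|_{\rm rms}\le(i-1)\eta G,\qquad i\in[\tau+1].\tag{14}$$

In particular $\|\Delta\boldsymbol\theta_m\|_{\rm rms}\le\eta\tau G$, so (12) gives $\mathbb E\|\Delta\hat{\boldsymbol\theta}\|^2\le V$. Define the bias

$$\boldsymbol b\triangleq\frac1{s\tau}\sum_m\sum_{i=1}^\tau\nabla F_m(\boldsymbol\theta_m^i)-\nabla F(\boldsymbol\theta).$$

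Comparing each $\nabla F_m(\boldsymbol\theta_m^i)$ with $\nabla F_m(\boldsymbol\theta)$ and using smoothness, (14), and (5), we get

$$\|\boldsymbol b\|_{\rm rms}\le\frac1\tau\sum_{i=1}^\tau L(i-1)\eta G+\epsilon=\delta.$$

**Step 2: Expanding the square.** Let $\boldsymbol e\triangleq\boldsymbol\theta-\boldsymbol\theta^*$, so that $r=\|\boldsymbol e\|_{\rm rms}$. Since $F$ is $\mu$-strongly convex and $\nabla F(\boldsymbol\theta^*)=\boldsymbol 0$,

$$\langle\boldsymbol e,\nabla F(\boldsymbol\theta)\rangle\ge\mu\|\boldsymbol e\|^2.\tag{15}$$

This implies $\mu\|\boldsymbol e\|\le\|\nabla F(\boldsymbol\theta)\|$. As $\nabla F(\boldsymbol\theta)$ is the conditional mean of $\sum_{m=1}^Mp_m\boldsymbol g_m^1$, Jensen's inequality and (4) give $r\le G/\mu$.

The vector $\boldsymbol e$ is determined before the mini-batches and channels of this iteration are drawn. Unbiasedness of the combiner and of the stochastic gradients therefore gives

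$$\mathbb E\langle\boldsymbol e,\Delta\hat{\boldsymbol\theta}\rangle=-\frac\eta s\sum_m\sum_{i=1}^\tau\mathbb E\langle\boldsymbol e,\boldsymbol g_m^i\rangle=-\eta\tau\,\mathbb E\langle\boldsymbol e,\nabla F(\boldsymbol\theta)+\boldsymbol b\rangle\le-\eta\tau(\mu r^2-\delta r),$$

where the inequality uses (15) and Cauchy–Schwarz. Consequently,

$$r^2(t+1)=\mathbb E\|\boldsymbol e+\Delta\hat{\boldsymbol\theta}\|^2\le(1-2\mu\eta\tau)r^2+2\eta\tau\delta r+V,$$

which is (10).

**Step 3: Comparison with $A(t)$ and $B(t)$.** Since $2r\le c$, the term $2\eta\tau\delta r$ is at most the last term of (8). The quantity $V$ is at most the sum of the first, second, and fourth terms. The other three terms are not needed, and they are nonnegative because $\mu\eta\le1$ and $\Gamma\ge0$. Finally, $A(t)\ge1-\mu\eta\tau$, which is nonnegative and exceeds $1-2\mu\eta\tau$. Hence

$$r^2(t+1)\le A(t)\,r^2(t)+B(t),\qquad A(t)\ge0,\tag{16}$$

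and (6) follows by induction on $t$. ∎
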